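# How Far Can Learning to Defer Bypass Confidence Estimation?

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning to defer* (L2D), a model may pass a prediction to a human expert. Wei, Cao and Feng (2024) expressed the Bayes deferral rule through the events on which exactly one of the two is right, and asked whether deferral can be learned without estimating confidence. We determine, up to constants in an exponent, how much data this can save.

Suppose that the input takes $S$ values, the number of classes is fixed, and the Bayes deferral set lies in a known family of at most $2^V$ sets, where $2\le V\le S$. Suppose also that the probability that exactly one of the expert and the Bayes classifier is right is at most $D$. We score a deferral set by its excess risk when paired with the Bayes classifier. For the worst family, and for $\tau$ below a constant multiple of $D$, the number of samples needed for excess risk $\tau$ is of order

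$$\frac{DS}{\tau^2}\exp\Big(-\Theta\big(\sqrt{\log(eS/V)}\big)\Big).$$

Comparing the expert with a learned classifier needs $\Omega(DS/\tau^2)$ samples. For fixed $V$, bypassing estimation therefore saves more than every power of $\log S$, and no method saves a power of $S$.

## 1. Introduction

When mistakes are costly, as in medical diagnosis, a model should know which cases to leave to a person. *Learning to defer* (Madras et al., 2018; Mozannar & Sontag, 2020) treats this as risk minimization. The optimal rule defers where the expert is more likely to be right than the Bayes classifier. Many consistent surrogate losses estimate both probabilities and compare them (Verma & Nalisnick, 2022; Cao et al., 2023).

Wei et al. (2024) argued that these estimates need too much data, and proposed to skip them. Their *dependent Bayes optimality* compares the event that only the expert is right with the event that only the Bayes label $r$ is right. Since $r$ is unknown, their *deferral principle* reads these events from the data with the model's prediction $q$ in its place. They proved that the resulting loss is consistent, but did not quantify the saving in data.

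A large saving is plausible. The set on which a radiologist beats every possible model may be simple, such as a few types of scan, while the diagnosis itself is very complex. One would like to find that set before there are enough data to learn the diagnosis. How much sooner can this be done?

Our starting point is that, with $r$ unknown, the expert must beat *every* class. Deferral is thus membership in an intersection of halfspaces. The polynomials that represent the sign of this intersection turn out to determine the sample complexity.

We work on a domain of size $S$ and assume that the Bayes deferral set belongs to a known finite family. Our contributions are as follows.

- We show that substituting a learned classifier for $r$ leaves the worst-case sample complexity linear in $S$, even if the dependence pattern of that classifier is then known exactly. (Section 3.1)
- We prove that no method saves more than a factor $\exp(O(\sqrt{\log S}))$. This holds already for two classes and a deferral set that is a union of known groups. (Section 3.2)
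- We construct a learner that saves a factor $\exp(\Omega(\sqrt{\log S}))$ when the number of classes and the size of the family are fixed. The two bounds also match in their dependence on the target error, the human-AI disagreement and the size of the family. (Section 4)

The saving concerns the deferral decision. Learning the whole system, classifier included, still takes a number of samples linear in $S$.

## 2. Preliminaries

This section defines the learning problem and reviews the closest work.

### 2.1. Problem Setting

Let $(X,Y,M)\in[S]\times[K]\times[K]$ be the input, the label and the expert's prediction, with $K\ge2$. We observe $n$ independent draws from their unknown law $P$. Let $\eta_y(x)=\mathbb P(Y=y\mid x)$, and let $r(x)$ be the smallest maximizer of $\eta_y(x)$. For each class $y$, define

$$\alpha_y(x)=\mathbb P(Y\ne y,\ M=Y\mid x),\qquad \beta_y(x)=\mathbb P(Y=y,\ M\neq Y\mid x).$$

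Both are set to zero at points of zero mass. Since $\alpha_y-\beta_y=\mathbb P(M=Y\mid x)-\eta_y$, the gain from deferring is

$$\Delta(x)=\alpha_r(x)-\beta_r(x)=\min_y\big(\alpha_y(x)-\beta_y(x)\big).\tag{1}$$

Dependent Bayes optimality (Wei et al., 2024, Proposition 3.1) says that the optimal system defers on $A^*=\{x:\Delta(x)>0\}$ and predicts $r$ elsewhere. A system that defers on $A$ and predicts $r$ elsewhere has excess 0-1-deferral risk

$$\mathrm{Reg}(A)=\mathbb E\big[|\Delta(X)|\,\mathbb I_{X\in A\triangle A^*}\big].$$

We measure human-AI dependence by the *disagreement* $D(P)=\mathbb E[\alpha_r(X)+\beta_r(X)]$. It is small when the expert and the Bayes classifier succeed and fail together. Every $A$ satisfies $\mathrm{Reg}(A)\le D(P)$.

For a family $\mathcal A$ of subsets of $[S]$ and $D\in(0,1]$, let $\mathcal P(\mathcal A,D)$ consist of all $P$ with $A^*\in\mathcal A$ and $D(P)\le D$. No other assumption is placed on $P$. The minimax regret is

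$$\mathcal E_n(\mathcal A,D)=\inf_{\widehat A}\ \sup_{P\in\mathcal P(\mathcal A,D)}\mathbb E\,\mathrm{Reg}(\widehat A).$$

The learner knows $\mathcal A$ and $D$, may be randomized, and may output any subset of $[S]$.

Throughout, $V$ is an integer with $2\le V\le S$, and

$$L=\log(eS/V).$$

The *group family* $\mathcal G$ is obtained by dividing $[S]$ into $V$ groups whose sizes differ by at most one, and taking all $2^V$ unions of groups.

### 2.2. Earlier Work on Bypassing Estimation

**Learning to defer.** Most theory in this area concerns surrogate losses. Recent examples include losses built from joint error outcomes (Montreuil et al., 2026) and losses for deferring from a fixed model (Soen et al., 2026). Charusaie et al. (2022) study the sample cost of learning a classifier together with a rejector. Alur et al. (2023) test whether an expert uses information beyond the features. We know of no earlier minimax analysis of learning $A^*$ with an unrestricted classifier.

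**Estimating the best accuracy.** The accuracy of the best predictor can sometimes be estimated before the predictor can be learned (Valiant & Valiant, 2011; Kong & Valiant, 2018). This suggests comparing that accuracy with the expert's in each group.

For two equally likely classes with input laws $P_1,P_2$, the Bayes accuracy is $\frac12+\frac14\|P_1-P_2\|_1$. Jiao et al. (2018) show that, for $n\gtrsim S/\log S$ and $\log n\lesssim\log S$, the minimax root mean squared error for this distance is of order

$$\sqrt{S/(n\log n)}.\tag{2}$$

This route saves one logarithm. We borrow two tools from this literature: unbiased estimation of polynomials after a pilot sample, and moment-matching priors (Lepski et al., 1999; Wu & Yang, 2016; Jiao et al., 2018).

**Intersections of halfspaces.** Beigel et al. (1995) used the rational approximation of Newman (1964) to represent the sign of an intersection of majorities by a polynomial of logarithmic degree. After lower bounds by Minsky and Papert (1969) and O'Donnell and Servedio (2003), Sherstov (2013) proved that this degree is optimal. We need versions of these results that control magnitudes as well as signs, and we prove them in the appendix.

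## 3. A Lower Bound for Learning the Deferral Rule

We first examine the substitution made by the deferral principle, and then turn to arbitrary learners.

### 3.1. Limitation of Comparing with a Learned Classifier

For a classifier $q:[S]\to[K]$, let

$$A_q=\{x:\alpha_{q(x)}(x)>\beta_{q(x)}(x)\}.$$

This is dependent Bayes optimality with $q$ in place of $r$ and both probabilities known exactly. To let the comparison use the groups, also let $A_q^{\mathcal G}$ be a best deferral set in $\mathcal G$ for the classifier $q$.

**Proposition 3.1.** *There is an absolute constant $c>0$ such that every procedure that learns $q$ from $n$ samples satisfies*

$$\sup_{P\in\mathcal P(\mathcal G,D)}\mathbb E\,\mathrm{Reg}(A_q)\ge c\min\Big\{D,\sqrt{DS/n}\Big\}.$$

*The same bound holds for $A_q^{\mathcal G}$, and for the excess 0-1-deferral risk of any learned system $\widehat f:[S]\to[K]\cup\{\perp\}$.*

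The proof, a standard Assouad argument, is in Appendix A. In the example the expert is worse than the Bayes classifier everywhere, but often beats what can be learned from $n$ samples.

### 3.2. A Limit for Every Method

**Theorem 3.2 (Lower bound).** *There are absolute constants $c,C>0$ such that, for all $K\ge2$, $2\le V\le S$, $D\in(0,1]$ and $n\ge1$,*

$$\mathcal E_n(\mathcal G,D)\ \ge\ c\min\Big\{D,\ e^{-C\sqrt L}\sqrt{DS/n}\Big\}.$$

The proof is in Appendix B, and we outline it here. With two classes, (1) says that deferral is correct when a pair of contrasts $(s,t)$ lies in the positive quadrant. We construct one prior inside the quadrant and one outside, with equal moments up to degree $j$. Both keep a fixed distance from the axes, have bounded second moments, and have range $e^{O(j)}$.

We then scale the contrasts to lie a factor $e^{\Theta(j)}$ below the sampling noise. The data at one point now distinguish the priors with advantage at most $e^{-2j^2}$. A group has about $e^L$ points, so $j\approx\sqrt L$ hides whether the group should be deferred.

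## 4. Proposed Learner

In this section we attain the lower bound, up to the constant in the exponent.

### 4.1. Formulation of the Learner

The learner uses a statistic that gives one-sided evidence for deferral. Its mean may be far from $\Delta$, so it is not subject to the barrier (2).

**Lemma 4.1.** *Let $\ell\ge1$ be an integer, $\varepsilon=2^{-\ell}$ and $1\le k\le K$. There is a polynomial $F$ in $k$ variables such that*

$$F(t)\le0\quad\text{if }\min_y t_y\le0,\qquad\qquad F(t)\ge\min_y t_y-\varepsilon^9\quad\text{if }t\in[0,1]^k.$$

*Its degree is at most $J=60K^3\ell$, and the absolute values of its coefficients sum to at most $e^{C_K\ell^2}$.*

The proof is in Appendix C. With a small constant $c'_K>0$ fixed in Appendix D, set

$$\ell=\max\{1,\lfloor c'_K\sqrt L\rfloor\},\qquad \varepsilon=2^{-\ell},\qquad w=\sqrt{1+nD/S},\qquad H_i=w\varepsilon^{-i}.$$

Draw two independent Poisson numbers with mean $n_0=n/4$. If their sum exceeds $n$, output $\emptyset$. Otherwise take disjoint *pilot* and *main* samples of these sizes.

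At each point $x$, whose index we suppress, count the $2K$ outcomes $\omega=(Y,\mathbb I_{M=Y})$. Put $\lambda_\omega=n_0P(x,\omega)$ and

$$u_y=n_0P(x)(\alpha_y-\beta_y),\qquad v_y=n_0P(x)(\alpha_y+\beta_y).$$

Let $\hat a_y,\hat b_y$ be the pilot counts of the events defining $\alpha_y,\beta_y$. Put $\hat u_y=\hat a_y-\hat b_y$ and $\hat v_y=\hat a_y+\hat b_y$. Let $\hat c$ be the pilot count of $\{M=Y\}$.

**Step 1: settle the clear points.** Compute $U=\min_y(\hat u_y+\hat v_y/H_1)$, and let $q$ attain the minimum. Defer at $x$ if $U>H_2$, and do not defer if $U<-H_2$. Otherwise call $x$ *open*.

**Step 2: compute evidence $T_x$ at each open point.**

- If $\hat c\ge9H_1H_8$, the point is *heavy*. Let $T_x$ be the main-sample counterpart of $\hat u_q$.
- Otherwise the point is *light*. Let $I=\{y:\hat u_y\le20H_8\}$, which contains $q$. The quantity $60H_8\,F\big((u_y/(60H_8))_{y\in I}\big)$ is a polynomial in $\lambda$. Form $T_x$ by replacing each power $\lambda_\omega^i$ with the falling factorial $N_\omega(N_\omega-1)\cdots(N_\omega-i+1)$ of the main-sample count.

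**Step 3: remove regions without evidence.** Write $T(E)=\sum_{x\in E}T_x$ and $\theta=\varepsilon^4Sw$. Let $O_0$ be the set of open points. As long as some $A\in\mathcal A$ satisfies

$$|O_i\setminus A|>\varepsilon^3S\quad\text{and}\quad\max_{A'\in\mathcal A}T\big((O_i\setminus A)\cap A'\big)\le\theta,\tag{3}$$

set $O_{i+1}=O_i\cap A$. The output $\widehat A$ consists of the final $O_i$ and the points deferred in Step 1.

On heavy points the statistic is the dependence pattern of Wei et al. (2024). On light points the polynomial treats all plausible Bayes labels together, without choosing among them.

### 4.2. Regret of the Learner

**Theorem 4.2 (Upper bound).** *For each $K\ge2$ there are constants $c_K,C_K>0$ with the following property. Let $2\le V\le S$, $|\mathcal A|\le2^V$, $D\in(0,1]$ and $n\ge1$. For every $P\in\mathcal P(\mathcal A,D)$,*

$$\mathbb E\,\mathrm{Reg}(\widehat A)\ \le\ \min\Big\{D,\ C_K\,e^{-c_K\sqrt L}\sqrt{DS/n}\Big\}.$$

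The proof is in Appendix D. The polynomial resolves gains a factor $2^{\ell}$ below the noise, and inflates the variance by $e^{O(\ell^2)}$. Summing over the domain absorbs this inflation as long as $\ell^2$ is a small multiple of $L$.

### 4.3. The Saving over Confidence Estimation

Solving the two theorems for $n$ gives the sample complexity.

**Corollary 4.3.** *Let $0<\tau\le c_0D$ for a small absolute constant $c_0$, and let $n^*$ be the least $n$ with $\mathcal E_n(\mathcal G,D)\le\tau$. Then, for suitable positive constants,*

$$c\,e^{-C\sqrt L}\,\frac{DS}{\tau^2}\ \le\ n^*\ \le\ C_K\,e^{-c_K\sqrt L}\,\frac{DS}{\tau^2}.$$

*The upper bound holds for every family of at most $2^V$ sets.*

Human-AI dependence contributes the factor $D$. Bypassing estimation contributes the exponential factor, which reduces to a constant when $V=S$.

The table compares worst-case errors over $\mathcal P(\mathcal G,1)$ for $K=V=2$ and $S\le n\le S^{O(1)}$. The middle row follows from (2) by taking an expert who is always wrong. Such an expert adds no information and gives $A^*=\emptyset$.

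| Task | Worst-case error |
|---|---|
| Defer by comparison with a learned classifier | $\Omega(\sqrt{S/n})$ |
| Estimate the average Bayes confidence $\mathbb E\max_y\eta_y(X)$ (root mean square) | $\Omega(\sqrt{S/(n\log S)})$ |
| Learn the Bayes deferral set optimally | $\sqrt{S/n}\;e^{-\Theta(\sqrt{\log S})}$ |

Thus the deferral set can be learned to an accuracy at which even the average confidence cannot be estimated.

## 5. Conclusion

On a finite domain, with a fixed number of classes and a Bayes deferral set from a known family, confidence estimation can be bypassed. For the worst family of $2^V$ sets, the saving in samples is $\exp(\Theta(\sqrt{\log(eS/V)}))$, and no learner can improve its order. Our learner is a theoretical construction: it knows $D$, enumerates $\mathcal A$, and has large constants. The constant in the exponent and its dependence on $K$ remain open, and we have not treated the case $A^*\notin\mathcal A$.

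## A. Proof of Proposition 3.1

Give the point $S$ mass $1-D$, with $Y=M=1$ there. Call the other points *hard*, and give each mass $D/(S-1)$. Let

$$a=\tfrac1{20}\min\big\{1,\sqrt{(S-1)/(nD)}\big\}.$$

At each hard point, draw $r(x)$ uniformly and independently from $\{1,2\}$. Only these two labels occur, and $\eta_r=\frac12+a$. Independently of $Y$, the expert is right with probability $\frac12+\frac a2$. Then $\Delta=-a/2$ at hard points, $A^*=\emptyset\in\mathcal G$, and $D(P)\le D$.

Changing one $r(x)$ changes the law of the sample by at most $10a^2nD/(S-1)\le1/40$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is below $1/8$. Hence any guess of $r(x)$ is wrong with probability at least $7/16$.

If $q(x)\neq r(x)$, then $x\in A_q$, at conditional cost $a/2$. Likewise, $\widehat f(x)\ne r(x)$ costs at least $a/2$. Both expected regrets are therefore at least $7aD/32$.

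For $A_q^{\mathcal G}$, let $\pi$ be the fraction of a group's hard points at which $q$ is wrong. Since $\mathbb E\pi\ge7/16$, we have $\mathbb P(\pi>1/4)\ge1/4$. The expert's average advantage over $q$ on these points is at least $(2\pi-\frac12)a$, and the advantage at the point $S$ is nonnegative. So the group is deferred whenever $\pi>1/4$, and the expected regret is at least $aD/8$. ∎

## B. Proof of Theorem 3.2

Let $B=1024$. Put $\sigma(s,t)=1$ if $s,t>0$, and $\sigma(s,t)=-1$ otherwise.

### B.1. Two Priors

The first lemma is a quantitative counterpart, on a geometric grid, of the logarithmic degree bound of Sherstov (2013). Our proof uses the maximal-term idea of Wiman–Valiron theory (Hayman, 1974).

**Lemma B.1.** *Let $f=\sum f_{kl}s^kt^l$ be a nonzero polynomial of degree at most $j$, where $j\ge1$, and let $i_0\ge0$ be an integer. There is a point with $|s|,|t|\in\{B^{i_0+1},\dots,B^{i_0+4j}\}$ at which*

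$$\sigma(s,t)f(s,t)\le-\tfrac12\max_{k,l}|f_{kl}s^kt^l|.$$

*Proof.* On $\mathbb Z^2$, define

$$\varphi(i,i')=\max_{k,l:\,f_{kl}\neq0}\big(\log_B|f_{kl}|+ki+li'\big).$$

Its increments in either variable lie in $[0,j]$. Along each row or column of the box $\{i_0+1,\dots,i_0+4j\}^2$, the second differences therefore telescope to at most $j$. The box has $16j^2$ points and $8j$ such lines. So at some point, which we call the centre, the two second differences sum to at most $1/2$.

Let $(k_0,l_0)$ attain the maximum at the centre, and subtract its affine function from $\varphi$. The result is nonnegative and vanishes at the centre. Its values at the four neighbours sum to at most $1/2$, so each is at most $1/2$.

Consider a monomial whose exponent has $\ell_\infty$-distance $p\ge1$ from $(k_0,l_0)$. Moving to a suitable neighbour raises its logarithmic size, relative to the monomial $(k_0,l_0)$, by $p$. Its relative size at the centre is thus at most $B^{1/2-p}$. There are at most $8p$ such exponents, and $\sum_{p\ge1}8pB^{1/2-p}<1/2$.

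Hence, at the four points $(\pm B^i,\pm B^{i'})$ given by the centre, $f$ has the sign of its largest monomial and at least half its magnitude. The four signs of a monomial have product $1$, whereas the four values of $\sigma$ have product $-1$. They disagree at one of the points. ∎

**Lemma B.2.** *Let $\Lambda=2B^{32}+2$, let $j\ge25$, and let $G=\{\pm B^i:0\le i\le8j\}^2$. There are probability measures $\mu_+$ on $G\cap\{\sigma=1\}$ and $\mu_-$ on $G\cap\{\sigma=-1\}$ whose moments agree up to total degree $j$, and which satisfy $\mathbb E_{\mu_\pm}(s^2+t^2)\le\Lambda$.*

*Proof.* Write $Q=s^2+t^2$. It suffices to find a probability measure $\mu$ on $G$ with $\mathbb E_\mu Q\le\Lambda$ and $\mathbb E_\mu[\sigma f]=0$ for all $f$ of degree at most $j$. Indeed, taking $f=1$ shows that each sign has mass $1/2$. The two conditional laws then have equal moments, including that of $Q$.

Suppose that no such $\mu$ exists. Then the convex hull of the finitely many vectors $\big((\sigma s^kt^l)_{k+l\le j},\,Q\big)$ is disjoint from $\{0\}\times(-\infty,\Lambda]$. Strict separation gives a polynomial $f$ of degree at most $j$ and a number $\gamma\ge0$ with $\sigma f+\gamma Q>\gamma\Lambda$ on $G$. Divide $f$ by $\gamma$ if $\gamma>0$, and scale it up if $\gamma=0$. In either case we obtain

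$$\sigma f\ge\Lambda-Q\quad\text{on }G.\tag{4}$$

In particular $f\neq0$. Apply Lemma B.1 with $i_0=4j$. By (4), every monomial at the resulting point has magnitude at most $2Q\le4B^{16j}$. Hence

$$|f_{kl}|\le4B^{16j-4j(k+l)}.$$

On $[-B^{16},B^{16}]^2$, a monomial of degree $p\ge5$ therefore has magnitude at most

$$4B^{-4j(p-4)+16p}\le4B^{400-84p}\le4B^{-4p}.$$

These magnitudes sum to less than $1$. Let $f_4$ be the part of $f$ of degree at most four. By (4), $\sigma f_4\ge\Lambda-2B^{32}-1>0$ at all points of $G$ in this square. This contradicts Lemma B.1 with degree $4$ and $i_0=0$. ∎

### B.2. The Hard Distributions

Set

$$j=\max\{25,\lceil\sqrt L\rceil\},\qquad b=\frac{Dn}{(4+2\Lambda)S},\qquad a=\min\Big\{1,\frac{e^{-4j}}{6B^{16j}\sqrt b}\Big\}.$$

Call the points in the first $V-1$ groups *hard*. There are at least $S/4$ of them. Give these groups independent uniform signs. At each hard point, draw $(s,t)$ independently from $\mu_+$ or $\mu_-$ according to the sign of its group, and assign the following weights.

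| $(Y,M)$ | $(2,2)$ | $(1,2)$ | $(1,1)$ | $(2,1)$ |
|---|---|---|---|---|
| weight | $b(1+as)^2$ | $b(1-as)^2$ | $b(1+at)^2$ | $b(1-at)^2$ |

Spread weight $20n$ evenly over the last group, all on $Y=M=1$. Let $W$ be the total weight of the hard points, and let $P$ be the normalized weights.

The last group has $\Delta=0$ and no disagreement. At a hard point, (1) gives

$$P(x)\Delta(x)=\frac{4ab\min(s,t)}{20n+W}.$$

Thus $A^*$ is the union of the groups with positive sign.

By Lemma B.2, $\mathbb EW\le Sb(4+2\Lambda)=Dn$. So the event $\Omega=\{W\le20Dn\}$ has probability at least $19/20$. On $\Omega$ we have $D(P)\le W/(20n)\le D$, and hence $P\in\mathcal P(\mathcal G,D)$. Since $|\min(s,t)|\ge1$, a mistake at any hard point then costs at least $ab/(10n)$.

### B.3. Indistinguishability

Suppose first that we observe independent Poisson counts whose means are the weights. Fix a hard point, and let $\Pi_\pm$ be the law of its four counts after mixing over $\mu_\pm$.

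For a weight vector $\lambda$, put $\xi_\omega=(\lambda_\omega-b)/\sqrt b$. Each coordinate of $\xi$ is a quadratic polynomial in $(s,t)$, and

$$\|\xi\|^2\le36a^2bB^{32j}\le e^{-8j}.$$

With respect to $\mathrm{Poi}(b)^{\otimes4}$, the likelihood ratios of two weight vectors have inner product $\exp\langle\xi,\xi'\rangle$. By Cauchy–Schwarz,

$$4\,\mathrm{TV}(\Pi_+,\Pi_-)^2\le\iint e^{\langle\xi,\xi'\rangle}\,d(\mu_+-\mu_-)^{\otimes2}\le4\sum_{k>j/2}\frac{e^{-8jk}}{k!}\le4e^{-4j^2}.$$

The terms with $k\le j/2$ vanish by moment matching.

A group has at most $2S/V$ points, which are independent given its sign. The two laws of its counts are therefore within total variation $(2S/V)e^{-2L}<1/2$. The other groups are independent of it. So every rule based on the counts errs at each hard point with probability at least $1/4$.

Now take any learner $\widehat A$ that uses $n$ samples. Listed in random order, the Poisson observations are independent draws from $P$, and their number is an independent Poisson variable with mean at least $20n$. By Chebyshev's inequality, there are fewer than $n$ with probability at most $1/16$. Apply the learner to the first $n$ observations whenever they exist. For each hard $x$, this yields

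$$\mathbb P\big(x\in\widehat A\triangle A^*,\ \Omega\big)\ge\tfrac14-\tfrac1{16}-\tfrac1{20}\ge\tfrac18.$$

Consequently,

$$\mathcal E_n(\mathcal G,D)\ge\frac S4\cdot\frac18\cdot\frac{ab}{10n}=\frac{aD}{320(4+2\Lambda)}.$$

Substituting $a$ and using $j\le25\sqrt L$ proves the theorem. ∎

## C. Proof of Lemma 4.1

We use the construction of Newman (1964) and Beigel et al. (1995), with extra factors that make the polynomial small near the boundary. Let $p=30K\ell$ and $\delta=\varepsilon^9/2$, and define

$$\nu(t)=\prod_{i=0}^{p-1}\Big(\frac{t+2^{-i}}2\Big)^{2K},\qquad h(t)=\prod_y\nu(t_y)-\sum_y\nu(-t_y)\prod_{y'\neq y}\nu(t_{y'}).$$

The polynomial $\nu$ is nonnegative, is at most $1$ on $[-1,1]$, and satisfies $\nu(-t)\le\nu(t)$ for $t\ge0$. There are three cases.

1. If some $t_y\le0$, then $\nu(-t_y)\ge\nu(t_y)$, so $h(t)\le0$.
2. Suppose $t\in[2^{-p},1]^k$. For each $y$ there is $i<p$ with $2^{-i-1}\le t_y\le2^{-i}$, which gives $\nu(-t_y)\le9^{-K}\nu(t_y)$. Hence $h(t)\ge\frac12\prod_y\nu(t_y)\ge0$. If moreover $\min_yt_y\ge\delta$, then $h(t)\ge\gamma:=\frac12(\delta/2)^{2K^2p}$.
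3. Suppose $t\in[0,1]^k$ and some $t_y\le2^{-p}$. Then $\nu(t_y)\le2^{-Kp(p-1)}$, so $h(t)\ge-K2^{-Kp(p-1)}\ge-\gamma\delta$. The last step uses $Kp(p-1)\ge29K^2\ell p$ and $\gamma\delta\ge2^{-11\ell(2K^2p+1)}$.

Take $F=h/\gamma$, and note that $\delta\ge2^{-p}$. On $[0,1]^k$ we have $F\ge1$ if $\min_yt_y\ge\delta$, and $F\ge-\delta\ge\min_yt_y-2\delta$ otherwise.

The degree is at most $2K^2p=J$. The absolute coefficients of $\nu$ sum to at most $1$, so those of $F$ sum to at most $(K+1)/\gamma\le e^{C_K\ell^2}$. ∎

## D. Proof of Theorem 4.2

Constants in this appendix depend only on $K$. Until the last step we assume an unlimited supply of data, so that all counts are independent Poisson variables.

### D.1. One Point

Write $u=u_r=\min_yu_y$ and $v=v_r$. Set $T=0$ at points that are not open, and let $\bar T=\mathbb E[T\mid\text{pilot}]$.

**Lemma D.1.** *For every integer $\ell\ge1$ and every $w\ge1$, there is a function $d\ge0$ of the pilot counts and of $\lambda$, with $\mathbb Ed\le C\varepsilon(w+v/w)$, such that:*

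1. *If Step 1 makes a wrong decision, then $|u|\le d$.*
2. *At an open point, $|u|\le2H_2+d$.*
3. *At an open point, $\bar T\le\varepsilon^6d$ if $u\le0$, and $\bar T\ge u-d$ if $u>0$.*

*Moreover, $\mathbb E\,\mathrm{Var}(T\mid\mathrm{pilot})\le e^{C\ell^2}(w^2+v)$.*

*Proof.* Let $N'$ be the vector of pilot counts, and put

$$Z=\|\sqrt{N'}-\sqrt\lambda\|_2,\qquad z=3H_1Z^2,\qquad g=2\hat v_r/H_1.$$

The Poisson Chernoff bound and the inequality $t\log(t/\lambda)-t+\lambda\ge(\sqrt t-\sqrt\lambda)^2$ give

$$\mathbb P(Z^2>t)\le4Ke^{-t/(2K)}.$$

Call the pilot *good* if $z\le H_2$, and *bad* otherwise. Then $\mathbb P(\text{bad})\le4K\exp(-2^\ell/(6K))$.

The triangle inequality gives $\sqrt{v_y}\le\sqrt{\hat v_y}+Z$. By Cauchy–Schwarz,

$$|\hat u_y-u_y|\le Z\big(\sqrt{\hat v_y}+\sqrt{v_y}\big)\le2Z\sqrt{\hat v_y}+Z^2\le\frac{\hat v_y}{2H_1}+z.\tag{5}$$

Applying this to $q$ and to $r$ yields

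$$u_q+\frac{\hat v_q}{2H_1}-z\le U\le u+g+z.\tag{6}$$

Since $u\le u_q$, it follows that $|U-u|\le g+z$ and $\hat v_q\le4\hat v_r+4H_1z$. Thus a wrong decision in Step 1 has $|u|\le g+z-H_2$, and an open point has $|u|\le H_2+g+z$. Claims 1 and 2 hold for any $d\ge g+z\,\mathbb I_{\rm bad}$.

*Heavy points.* Here $\bar T=u_q\ge u$, with equality if $q=r$. By (6), $u_q\le H_2+z$, which is at most $2z$ for a bad pilot.

Suppose that the pilot is good and $q\neq r$. Every correct expert prediction is counted in $\hat a_q$ or in $\hat a_r$, so

$$9H_1H_8\le\hat c\le\hat v_q+\hat v_r\le5\hat v_r+4H_1H_2.$$

Hence $g\ge2H_8$ and $\bar T\le2H_2\le\varepsilon^6g$.

For any pilot, the conditional variance is $v_q\le2\hat v_q+2Z^2\le8\hat v_r+8H_1z+2Z^2$. This bound has expectation at most $8v+CH_1^2$.

*Light points.* For every $y$ we have $\hat u_y+\hat v_y/H_1\ge-H_2$. Since $H_1\ge2$, this gives $\hat b_y\le3\hat a_y+2H_2$. As $\hat a_y\le\hat c$, we obtain, using (5) for the last inequality,

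$$\hat v_y\le37H_1H_8,\qquad\hat u_y\ge-38H_8,\qquad|\hat u_y-u_y|\le18.5H_8+z.\tag{7}$$

Put $t_y=u_y/(60H_8)$. Falling factorials are unbiased for powers of a Poisson mean, so $\bar T=60H_8F((t_y)_{y\in I})$.

For a good pilot, (7) shows that $u_y>0$ outside $I$ and $|t_y|\le1$ on $I$. If $u\le0$, then $r\in I$, and Lemma 4.1 gives $\bar T\le0$. If $u>0$, it gives $\bar T\ge u-60H_8\varepsilon^9=u-60\varepsilon w$.

Next we bound the second moment for an arbitrary pilot. For a real polynomial $G$ and its falling-factorial estimator $\widehat G$,

$$\mathbb E\,\widehat G(N)^2=\mathbb E\,\big|G\big((\lambda_\omega+\sqrt{\lambda_\omega}\,\zeta_\omega)_\omega\big)\big|^2,$$

where the $\zeta_\omega$ are independent standard complex Gaussians. By independence and bilinearity, it suffices to check this for a pair of powers $i,i'$ of one variable. Both sides then equal $\sum_k\binom ik\binom{i'}kk!\,\lambda^{i+i'-k}$.

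The substitution adds to $t_y$ a complex Gaussian with standard deviation $\sqrt{v_y}/(60H_8)$. By (7), this standard deviation and $|t_y|$ are both at most $1+Z^2$ for $y\in I$. A standard complex Gaussian has $L^{2J}$ norm $(J!)^{1/(2J)}\le\sqrt J$. Minkowski's inequality over the monomials of $F$, and Hölder's inequality within each monomial, give

$$\mathbb E[T^2\mid\text{pilot}]^{1/2}\le60H_8\,e^{C\ell^2}\big((1+\sqrt J)(1+Z^2)\big)^J\le\Gamma:=w\,e^{C'\ell^2}(1+Z^2)^J.$$

Take $C'$ large enough that also $\Gamma\ge2z$. For a bad pilot we then have $|\bar T|\le\Gamma$ and $u\le g+\Gamma$.

*Conclusion.* Claims 1–3 now hold with

$$d=g+60\varepsilon w+2\varepsilon^{-6}\Gamma\,\mathbb I_{\rm bad}.$$

The tail bound on $Z^2$ gives $\mathbb E(1+Z^2)^{2J}\le(CJ)^{2J}$. Hence $\mathbb E\Gamma^2\le w^2e^{C\ell^2}$, which completes the variance bound. By Cauchy–Schwarz,

$$\mathbb E[\Gamma\,\mathbb I_{\rm bad}]\le w\,e^{C\ell^2}\exp\big(-2^\ell/(12K)\big)\le C''\varepsilon^7w,$$

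uniformly in $\ell\ge1$. Finally, $\mathbb Eg=2\varepsilon v/w$. ∎

### D.2. Combining the Points

Write $u(x)$, $v(x)$ and $d_x$ for the quantities at $x$, and let $d_{\rm tot}=\sum_xd_x$. Note that

$$n_0\,\mathrm{Reg}(A)=\sum_{x\in A\triangle A^*}|u(x)|.$$

Since $\sum_xv(x)\le n_0D\le Sw^2$, Lemma D.1 gives

$$\mathbb E\,d_{\rm tot}\le C\varepsilon Sw,\qquad\mathbb E\sum_x\mathrm{Var}(T_x\mid\text{pilot})\le e^{C\ell^2}Sw^2.$$

Step 3 runs for fewer than $\varepsilon^{-3}$ rounds. Given the pilot, every set that can appear as an argument of $T$ in (3) therefore belongs to a fixed family $\mathcal F$ of at most $2^{V(\varepsilon^{-3}+1)}$ sets. Let

$$\Xi=\max_{E\in\mathcal F}|T(E)-\bar T(E)|.$$

The $T_x$ are conditionally independent. Symmetrization, the maximal inequality for finitely many Rademacher sums, and Jensen's inequality give

$$\mathbb E\,\Xi\le2\Big(2\log\big(2^{V(\varepsilon^{-3}+1)+1}\big)\ \mathbb E\sum_x\mathrm{Var}(T_x\mid\text{pilot})\Big)^{1/2}\le e^{C_1\ell^2}w\sqrt{SV}.$$

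The constant $C_1$ does not depend on $\ell$. Fix $c'_K=(2C_1+10)^{-1/2}$. Then $2^{7\ell}e^{C_1\ell^2}\le e^{(C_1+5)\ell^2}\le Ce^{L/2}$, and so $\mathbb E\,\Xi\le C\varepsilon^7Sw$. By Markov's inequality, the event

$$\Omega=\{\Xi+\varepsilon^6d_{\rm tot}\le\theta\}$$

fails with probability at most $C\varepsilon^3$. On $\Omega$ we bound the three kinds of mistake.

*Mistakes in Step 1.* These cost at most $d_{\rm tot}$, by Claim 1.

*Points of $A^*$ removed in Step 3.* Let $E$ be the set removed in one round. Taking $A'=A^*$ in (3) and using Claim 3,

$$\sum_{x\in E\cap A^*}u(x)\le\theta+\Xi+\sum_{x\in E}d_x.$$

The removed sets are disjoint. Their total cost is thus at most $2\theta\varepsilon^{-3}+d_{\rm tot}=2\varepsilon Sw+d_{\rm tot}$.

*Points outside $A^*$ that remain in the final $O_i$.* By Claim 3, every $A'\in\mathcal A$ satisfies

$$T\big((O_i\setminus A^*)\cap A'\big)\le\varepsilon^6d_{\rm tot}+\Xi\le\theta.$$

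So $A=A^*$ meets the second condition of (3). Since the procedure has stopped, $|O_i\setminus A^*|\le\varepsilon^3S$. By Claim 2, these points cost at most $2H_2\varepsilon^3S+d_{\rm tot}=2\varepsilon Sw+d_{\rm tot}$.

Outside $\Omega$, Claims 1 and 2 bound the total cost by $2H_2S+d_{\rm tot}$, and $2H_2S\,\mathbb P(\Omega^c)\le C\varepsilon Sw$. Altogether,

$$n_0\,\mathbb E\,\mathrm{Reg}(\widehat A)\le C\varepsilon Sw.$$

It remains to account for the finite supply of data. By Chebyshev's inequality, the two Poisson sizes sum to more than $n$ with probability at most $2/n$. This is at most $C\varepsilon S/n$, because $\varepsilon\ge e^{-L}$. Hence the actual learner satisfies

$$\mathbb E\,\mathrm{Reg}(\widehat A)\le C\varepsilon\big(S/n+\sqrt{DS/n}\big).$$

The regret never exceeds $D$, and $\min\{D,C\varepsilon S/n\}\le\sqrt{C\varepsilon DS/n}$. Therefore $\mathbb E\,\mathrm{Reg}(\widehat A)\le C\sqrt{\varepsilon DS/n}$. Since $\varepsilon\le2^{1-c'_K\sqrt L}$, the theorem follows. ∎
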